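# A Four-Thirds Lower Bound on the Number of Support Vectors of Ramp Loss Linear Programming Support Vector Machines with Narrow Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** Xi et al. (Neural Process Lett 43:887–903, 2016) gave a coordinate descent algorithm for the ramp loss linear programming support vector machine, whose $l_1$ penalty is meant to produce few support vectors. We prove that exact solutions lose much of this sparsity when the Gaussian kernel is narrow. Consider $m$ independent samples in a fixed dimension $n$, where each class has a density bounded below on some cube. Let the bandwidth $\sigma\to0$ and the regularization parameter $\mu$ satisfy $\mu\le c_0\sigma^n$, $\sigma^2\log(1/\mu)\to0$ and $m\sigma^n/\log m\to\infty$. With high probability, every stationary point that assigns the samples in each cube to the class of that cube has at least $c\min\{\sigma^{-4n/3},\,m/\log m\}$ support vectors. For global minimizers the last condition can be dropped if the classes are bounded and separated. In contrast, for bounded data and polynomially decreasing $\sigma$ and $\mu$, only $O(\sigma^{-n}(\log m)^{n/2})$ terms reproduce such a solution to within any fixed inverse power of $m$. We also obtain a weaker lower bound for fixed points of coordinate descent. Whether the exponent $4/3$ is optimal is left open.

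**Keywords** Support vector machines · Ramp loss · $l_1$ Regularization · Sparsity · Gaussian kernel

## 1 Introduction

A support vector machine (SVM) [4] classifies by a kernel expansion over the training data, and the cost of using it is proportional to the number of terms. For data $\{(\mathbf x_i,y_i)\}_{i=1}^m$ with $\mathbf x_i\in\mathbb R^n$ and $y_i\in\{-1,+1\}$, the linear programming form of SVM [15, 17] takes the decision function

$$f(\mathbf x)=g(\mathbf x)+b,\qquad g(\mathbf x)=\sum_{j=1}^m\alpha_jy_jK(\mathbf x,\mathbf x_j),\tag{1}$$

and solves

$$\min_{\boldsymbol\alpha\ge0,\;b}\ J(\boldsymbol\alpha,b)=\mu\sum_{j=1}^m\alpha_j+\frac1m\sum_{i=1}^mL\big(1-y_if(\mathbf x_i)\big).\tag{2}$$

The hinge loss $L(v)=\max\{v,0\}$ gives LP-SVM. The ramp loss $L(v)=\max\{v,0\}-\max\{v-1,0\}$ [3] gives the ramp-LPSVM of Huang et al. [10]. A sample with $\alpha_j>0$ is a support vector. Throughout, $K(\mathbf x,\mathbf z)=\exp(-\|\mathbf x-\mathbf z\|_2^2/\sigma^2)$ and $0<\mu\le1$.

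Sparsity is the main reason for the $l_1$ penalty. Steinwart [14] shows that the standard $l_2$ regularized SVM needs linearly many support vectors on noisy data. Penalizing the coefficients is a common remedy [6], and Shi et al. [13] analyse its sparsity in regression with $l_q$ penalties. Xi et al. [18] propose a coordinate descent algorithm (CDA) for ramp-LPSVM. In their Gaussian kernel experiments on the IJCNN data, however, it keeps between 16% and 19% of the samples at every size from about 5,000 to 50,000. This raises the question whether an exact solver would return a sparse answer. A natural guess is that it would use about $\sigma^{-n}$ support vectors, up to logarithmic factors, since that many kernels cover a bounded domain.

Support sizes have also been studied for other optimization problems over Gaussian mixtures. For nonparametric maximum likelihood with a fixed kernel, Polyanskiy and Wu [12] prove a logarithmic upper bound in one dimension. Jiang [11], for a reweighted likelihood, and Han et al. [9] obtain polylogarithmic bounds in higher dimensions. The closest problem to ours is the Gaussian channel with amplitude constraint $A$. Abbott and Machta [1] derive heuristically that its optimal input has about $A^{4/3}$ atoms. The rigorous bounds known to us are of order $A\sqrt{\log A}$ from below [16] and $A^2$ from above [5].

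In this paper, we show that the natural guess fails by a power of $\sigma$. Suppose that a stationary point of (2) has constant sign, opposite to that of $b$, on a cube of side $2r$ that is densely sampled by the corresponding class. Then its support vectors fill the middle of the cube with spacing

$$O\big(\sigma\,(\sigma/r)^{1/3}\big),$$

unless the spacing of the data is reached first (Theorem 1). For random data, under the assumptions in the abstract, this gives at least

$$c\min\{\sigma^{-4n/3},\ m/\log m\}$$

support vectors (Theorem 2). When $\sigma\le m^{-3/(4n)}$ this is within a factor $\log m$ of the trivial upper bound $m$, although each kernel may cover about $m^{1/4}$ samples. The usual nonparametric bandwidth $m^{-1/(2s+n)}$ for smoothness $s$ lies in this range once $n\ge6s$. To our knowledge, no lower bound exceeding $\sigma^{-n}$ by a power was known for (2) with a Gaussian kernel.

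The exponent arises as follows. Measure lengths in units of $\sigma$. A grid of kernels with spacing $1/\rho$ leaves a ripple of size $e^{-c\rho^2}$ in $f$. We prove that complementary slackness makes such a ripple shrink by a constant factor over every distance of order $\rho$. At depth $R$ inside a class it is therefore at most $e^{-cR/\rho}$, which forces $\rho^3\gtrsim R$. The proof uses an exponential weight, in the spirit of Agmon's estimates [2]. Its last step uses a sign-changing test function, as in Yudin's bound on the covering radius of designs [19].

Section 2 gives the optimality conditions. Section 3 proves the deterministic bound. Section 4 treats random data and compares exact with approximate solutions, and Sect. 5 concludes.

## 2 Optimality Conditions for Ramp-LPSVM

### 2.1 Stationary Points

The ramp loss of a sample equals $\max\{1-y_if(\mathbf x_i),0\}+\min\{y_if(\mathbf x_i),0\}$. At a given point, choose $\beta_i\in[0,1]$ with $\beta_i=1$ if $y_if(\mathbf x_i)<0$ and $\beta_i=0$ if $y_if(\mathbf x_i)>0$. Then

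$$\hat J(\boldsymbol\alpha,b)=\mu\sum_j\alpha_j+\frac1m\sum_i\Big(\max\{1-y_if(\mathbf x_i),0\}+\beta_iy_if(\mathbf x_i)\Big)\tag{3}$$

is a convex majorant of $J$ that agrees with $J$ at that point. This is the linearization used in [3, 10, 18].

**Definition 1** Let $\delta\ge0$ and $Q\subset\mathbb R^n$. A feasible $(\boldsymbol\alpha,b)$ is *$\delta$-stationary on $Q$* if $\mu\sum_j\alpha_j\le1$ and there is $\mathbf u\in[0,1]^m$ with

$$u_i=0\ \text{ if } y_if(\mathbf x_i)\notin[0,1],\qquad u_i=1\ \text{ if } y_if(\mathbf x_i)\in(0,1),\tag{4}$$

such that $\eta(\mathbf x)=(m\mu)^{-1}\sum_iu_iy_iK(\mathbf x,\mathbf x_i)$ satisfies, for all $\mathbf x_j\in Q$,

$$y_j\eta(\mathbf x_j)\le1+\delta,\qquad y_j\eta(\mathbf x_j)\ge1-\delta\ \text{ if }\alpha_j>0.\tag{5}$$

It is *stationary* if this holds with $\delta=0$ and $Q=\mathbb R^n$. For LP-SVM, (4) is replaced by $u_i=0$ if $y_if(\mathbf x_i)>1$ and $u_i=1$ if $y_if(\mathbf x_i)<1$.

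**Proposition 1** *A point that minimizes its own majorant (3) is stationary. In particular, every local minimizer of ramp-LPSVM is stationary. Every solution of LP-SVM is stationary for LP-SVM.*

*Proof* The optimality conditions of (3) give multipliers $v_i\in[0,1]$, with $v_i=1$ if $y_if(\mathbf x_i)<1$ and $v_i=0$ if $y_if(\mathbf x_i)>1$. With $u_i=v_i-\beta_i$, they read (4), (5) for $\delta=0$, and $\sum_iu_iy_i=0$. Hence

$$m\mu\sum_j\alpha_j=m\mu\sum_j\alpha_jy_j\eta(\mathbf x_j)=\sum_iu_iy_ig(\mathbf x_i)=\sum_iu_iy_if(\mathbf x_i)\le m.$$

A local minimizer of $J$ is a local, and so a global, minimizer of $\hat J$. For LP-SVM take all $\beta_i=0$. □

### 2.2 Fixed Points of Coordinate Descent

CDA minimizes (3) in one variable at a time. We call $(\boldsymbol\alpha,b)$ a *fixed point of CDA* if each $\alpha_j$ minimizes a majorant (3) over $\alpha_j\ge0$, with the other variables held fixed. The $\beta_i$ may depend on $j$. Let $Z=\{i:y_if(\mathbf x_i)\in\{0,1\}\}$.

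**Proposition 2** *A fixed point of CDA with $J\le1$ is $\delta$-stationary on any set $Q$, with*

$$\delta=\frac1{m\mu}\max_{\mathbf x_j\in Q}\sum_{i\in Z}K(\mathbf x_i,\mathbf x_j).$$

*Proof* Optimality in $\alpha_j$ gives a vector $\mathbf u^{(j)}\in[0,1]^m$ that satisfies (4), and satisfies (5) with $\delta=0$ for this $j$. Two vectors satisfying (4) differ only on $Z$, so any one of them works for all $\mathbf x_j\in Q$ with the stated $\delta$. Finally, $\mu\sum_j\alpha_j\le J\le1$. □

## 3 Lower Bound Analysis

All cubes are parallel to the axes, and $Q(\mathbf z,r)=\{\mathbf x:\|\mathbf x-\mathbf z\|_\infty\le r\}$. In this section, constants depend only on $n$.

Let $0\le\delta<1$, and let $(\boldsymbol\alpha,b)$ be $\delta$-stationary on a cube $Q$ of side $2r$. Reversing all labels changes the signs of $f$ and $b$, so we consider $b\le0$. For some $h>0$ we make the following assumptions.

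- **(A1)** $f(\mathbf x_i)>0$ for every sample $\mathbf x_i\in Q$. For LP-SVM, we assume instead that every sample in $Q$ has label $+1$.
- **(A2)** Every open cube of side $h$ in $Q$ contains at least $2m\mu(h/\sigma)^n$ samples with label $+1$.
- **(A3)** $(r/\sigma)^2\ge200\log(1/\mu)$, and for a sufficiently large constant $C_0$,

$$\rho_*:=\min\Big\{(r/\sigma)^{1/3},\ \sigma/h,\ \sqrt{\log(1/\delta)}\Big\}\ge C_0.$$

The last term is $+\infty$ when $\delta=0$. For ramp-LPSVM, $Q$ may contain any number of samples with label $-1$.

### 3.1 Localizing the Problem

Translate and rescale so that $\sigma=1$ and $Q=Q_R$, where $Q_s=Q(0,s)$ and $R=r/\sigma$. Write $\lambda$ for Lebesgue measure and $[\mathbf x]$ for the unit mass at $\mathbf x$. Put

$$\gamma(\mathbf x)=\pi^{-n/2}e^{-\|\mathbf x\|_2^2},\qquad t=1-b\ge1,\qquad w=\frac{\pi^{n/2}}{m\mu},\qquad\varepsilon=\frac{e^{-R^2/100}}{\mu}.$$

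Then $\gamma*\lambda=1$ and $\hat\gamma(\xi)=e^{-\|\xi\|_2^2/4}$. By (A3), $\varepsilon\le e^{-R^2/200}$ and $\delta':=\delta+\varepsilon\le1/4$. With $\nu_i=\pi^{n/2}\alpha_i/t$ and $\omega_i=wu_i$, define

$$\nu=\sum_{\mathbf x_i\in Q_{0.7R}}\nu_i[\mathbf x_i],\qquad\omega=\sum_{\mathbf x_i\in Q_{0.9R},\ y_i=1}\omega_i[\mathbf x_i],$$

$$F=\gamma*(\nu-\lambda),\qquad H=\gamma*(\lambda-\omega).$$

Thus $F$ measures the primal ripple and $H$ the dual one.

**Lemma 1** *Assume (A2), (A3), and that $u_i=0$ for every negative sample in $Q$. Then no negative sample in $Q_{0.9R}$ is a support vector, and $\nu$ and $\omega$ give mass at most a constant $A_0$ to every unit cube. Moreover,*

$$|f-1-tF|\le\varepsilon,\qquad|1-\eta-H|\le\varepsilon\qquad\text{on }Q_{0.6R}.\tag{6}$$

*Proof* The absolute values of the coefficients of $g$, and those of $\eta$, sum to at most $1/\mu$. So the samples at distance at least $R/10$ from $\mathbf x$ contribute at most $\varepsilon$ to $g(\mathbf x)$ or $\eta(\mathbf x)$. This gives (6), and also $|\eta-\gamma*\omega|\le\varepsilon$ on $Q_{0.8R}$.

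All samples in $Q$ contribute nonnegatively to $\eta$, so $\eta\ge\gamma*\omega-\varepsilon$ on $Q_{0.9R}$. A negative sample there has $y_j\eta(\mathbf x_j)\le\varepsilon<1-\delta$, and hence $\alpha_j=0$. A positive sample there has $\gamma*\omega(\mathbf x_j)\le2$. Every unit cube in $Q_{0.9R}$ contains a positive sample by (A2), so the mass of $\omega$ on unit cubes is bounded.

Let $\mathbf x_j\in Q_{0.7R}$ be a support vector. Then $\gamma*\omega(\mathbf x_j)\ge1/2$. By the bound on $\omega$, there is a sample $\mathbf x_i$ within a constant distance of $\mathbf x_j$ with $y_i=1$ and $u_i>0$. It lies in $Q_{0.8R}$ and has $f(\mathbf x_i)\le1$, that is, $g(\mathbf x_i)\le t$. All support vectors in $Q_{0.9R}$ are positive, so $t\,\gamma*\nu(\mathbf x_i)\le t+\varepsilon\le2t$. This bounds the mass of $\nu$ on every unit cube containing $\mathbf x_j$. □

From now on we assume (A1) as well, which implies the hypothesis on $\mathbf u$ in Lemma 1. By (4), (5) and (6), every positive sample in $Q_{0.6R}$ satisfies

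$$\begin{aligned}&F(\mathbf x_i)>\delta'\ \Rightarrow\ \omega_i=0,&&F(\mathbf x_i)<-\delta'\ \Rightarrow\ \omega_i=w,\\&H(\mathbf x_i)\ge-\delta',&&\nu_i>0\ \Rightarrow\ H(\mathbf x_i)\le\delta'.\end{aligned}\tag{7}$$

### 3.2 Refining the Scale

For $\rho\ge1$ and a smooth function $U$, define

$$U^*(\mathbf y)=\sup_{\mathbf x\in Q(\mathbf y,2/\rho)}\big(|U(\mathbf x)|+\rho^{-1}\|\nabla U(\mathbf x)\|_2\big).$$

We need an approximate form of Bernstein's inequality.

**Lemma 2** *If $\tau$ is a finite signed measure with total variation $\|\tau\|$, and $U=\gamma*\tau$, then*

$$\|U^*\|_{L^1}\le C\big(\|U\|_{L^1}+e^{-10\rho^2}\|\tau\|\big).$$

*Proof* Fix a real Schwartz function $k$ with $\hat k=1$ on $\|\xi\|_2\le8$. Put $k_\rho=\rho^nk(\rho\,\cdot)$ and $e_\rho=\gamma-\gamma*k_\rho$. Then $U=k_\rho*U+e_\rho*\tau$, so $U^*\le k_\rho^**|U|+e_\rho^**|\tau|$. By scaling, $\|k_\rho^*\|_{L^1}$ is a constant.

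The transform $\hat e_\rho=e^{-\|\xi\|_2^2/4}(1-\hat k(\xi/\rho))$ vanishes for $\|\xi\|_2\le8\rho$. Hence the derivatives of order at most $n+1$ of $\hat e_\rho$ and of $\xi_l\hat e_\rho$ have $L^1$ norm at most $Ce^{-10\rho^2}$. It follows that $|e_\rho(\mathbf x)|+\|\nabla e_\rho(\mathbf x)\|_2\le Ce^{-10\rho^2}(1+\|\mathbf x\|_2)^{-n-1}$, and so $\|e_\rho^*\|_{L^1}\le Ce^{-10\rho^2}$. □

We say that $\omega$ is *$(A,\rho)$-regular* on a set $S$ if $\omega(Q(\mathbf y,1/\rho))\le A\rho^{-n}$ for all $\mathbf y\in S$. The next lemma is the core of the paper. It passes from scale $1/\rho$ to scale $1/(2\rho)$, at the price of a boundary layer of width of order $\rho^3$.

**Lemma 3** *There are constants $c_1>0$, $A_1,C_3\ge1$ and $\rho_0\ge\max\{2,A_0,A_1\}$ with the following property. Let*

$$\rho\ge\rho_0,\qquad h\rho\le c_1,\qquad\delta'\le e^{-10\rho^2},\qquad1\le A\le\rho^{n+1}.$$

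*Suppose that $Q(\mathbf z,C_3A\rho^3)\subset Q_{0.6R}$ and that $\omega$ is $(A,\rho)$-regular on this cube. Then*

1. *$\omega(Q(\mathbf z,1/(2\rho)))\le A_1(2\rho)^{-n}$;*
2. *$\nu$ has an atom within distance $C/\rho$ of $\mathbf z$;*
3. *$|F(\mathbf z)|\le e^{-2\rho^2}$.*

*Proof* Move the origin to $\mathbf z$. With $c_1\le1$ to be chosen, put

$$\kappa=\frac{c_1}{A\rho},\qquad\Lambda=\frac{10\rho^2}\kappa,\qquad C_3=\frac{10}{c_1}+1,\qquad\chi(\mathbf x)=\prod_{l=1}^n\frac1{\cosh(\kappa x_l)}.$$

Then $\Lambda+1\le C_3A\rho^3$. Until $c_1$ is chosen, constants do not depend on it. Define

$$\Phi=\gamma*\big(\chi(\nu-\lambda)\big),\qquad\Psi=\gamma*\big(\chi(\lambda-\omega)\big),$$

$$X=\|\Phi\|_{L^1}+\|\Psi\|_{L^1},\qquad Y=\|\Phi^*\|_{L^1}+\|\Psi^*\|_{L^1}.$$

We have $\chi(\mathbf x)\le\chi(\mathbf y)e^{\kappa\|\mathbf x-\mathbf y\|_1}$ and $\chi(\mathbf x)\le2^ne^{-\kappa\|\mathbf x\|_1}$. Together with Lemma 1, this gives $|F|,|H|\le C$ and $|\Phi|,|\Psi|\le C\chi$, as well as

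$$\int\chi\,d(\lambda+\nu+\omega)\le C\kappa^{-n},\qquad\int_{\|\mathbf x\|_\infty>\Lambda}\chi\,d(\lambda+\nu+\omega)\le C\kappa^{-n}e^{-10\rho^2}.\tag{8}$$

Write $E=\kappa^{-n}e^{-10\rho^2}$. The quantity $X$ is finite, and Lemma 2 gives

$$Y\le C_2(X+E).\tag{9}$$

*Step 1: the weight almost commutes with the kernel.* We have $1/\chi(\mathbf x)=2^{-n}\sum_{\mathbf s}e^{\kappa\mathbf s\cdot\mathbf x}$, where $\mathbf s$ runs over $\{-1,1\}^n$. Completing the square gives

$$e^{\kappa\mathbf s\cdot\mathbf v}\gamma(\mathbf x-\mathbf v)=e^{\kappa\mathbf s\cdot\mathbf x+n\kappa^2/4}\,\gamma(\mathbf x+\kappa\mathbf s/2-\mathbf v).$$

Integrate in $\mathbf v$ against $\chi(\nu-\lambda)$ and average over $\mathbf s$. This yields

$$(\chi F)(\mathbf x)=e^{n\kappa^2/4}\sum_{\mathbf s}p_{\mathbf s}(\mathbf x)\,\Phi(\mathbf x+\kappa\mathbf s/2),\qquad p_{\mathbf s}(\mathbf x)=2^{-n}\chi(\mathbf x)e^{\kappa\mathbf s\cdot\mathbf x}.\tag{10}$$

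The $p_{\mathbf s}$ are positive and sum to one, and $\kappa,h\le1/\rho$. The mean value theorem therefore gives

$$\begin{aligned}|(\chi F)(\mathbf x)-\Phi(\mathbf x)|&\le C\kappa\rho\,\Phi^*(\mathbf y)&&\text{if }\|\mathbf x-\mathbf y\|_\infty\le1/\rho,\\|\Phi(\mathbf x)-\Phi(\mathbf y)|&\le Ch\rho\,\Phi^*(\mathbf y)&&\text{if }\|\mathbf x-\mathbf y\|_\infty\le h.\end{aligned}\tag{11}$$

The same bounds hold for $\chi H$ and $\Psi$.

*Step 2: complementary slackness controls absolute values.* Take a grid of half-open cubes of side $h$, and let $V$ be the union of those that meet $Q(0,\Lambda)$. Divide the volume $h^n$ of each such cube equally among its positive samples. This defines a measure $q=\sum_iq_i[\mathbf x_i]$, and (A2) gives $q_i\le w/2$.

For each positive sample in $V$, the relations (7) imply

$$\begin{aligned}(q_i-\omega_i)F(\mathbf x_i)&\ge q_i|F(\mathbf x_i)|-\delta'(2q_i+\omega_i),\\(q_i-\nu_i)H(\mathbf x_i)&\ge q_i|H(\mathbf x_i)|-\delta'(2q_i+\nu_i).\end{aligned}$$

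The first follows by considering the cases $F(\mathbf x_i)>\delta'$, $F(\mathbf x_i)<-\delta'$ and $|F(\mathbf x_i)|\le\delta'$. The second uses the two conditions on $H$.

Multiply by $\chi(\mathbf x_i)$ and sum. The measures $\nu$ and $\omega$ are carried by positive samples, and $\int\chi\,dq\le C\kappa^{-n}$. Hence

$$\int\chi(|F|+|H|)\,dq\le\int_V\chi F\,d(q-\omega)+\int_V\chi H\,d(q-\nu)+CE.$$

The measures $q$ and $\lambda$ give the same mass to each grid cube in $V$. By (11), we may replace $q$ by $\lambda$ throughout, and $\chi F,\chi H$ by $\Phi,\Psi$ on the left, with total error at most $C(\kappa+h)\rho Y$. By (8), extending the integrals from $V$ to $\mathbb R^n$ costs at most $CE$. Therefore

$$X\le\int\chi F\,d(\lambda-\omega)+\int\chi H\,d(\lambda-\nu)+C(\kappa+h)\rho Y+CE.\tag{12}$$

*Step 3: the primal and dual terms cancel.* Since $\gamma$ is even, Fubini's theorem gives

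$$\int\chi H\,d(\lambda-\nu)=-\int\Phi\,d(\lambda-\omega).$$

So the two integrals in (12) add up to $\int(\chi F-\Phi)\,d(\lambda-\omega)$.

By (11), $\int|\chi F-\Phi|\,d\lambda\le C\kappa\rho Y$. For the integral against $\omega$, average the first bound in (11) over $\mathbf y\in Q(\mathbf x,1/\rho)$ and use regularity:

$$\int_{Q(0,\Lambda)}|\chi F-\Phi|\,d\omega\le C\kappa\rho\cdot\rho^n\int_{Q(0,\Lambda+1)}\Phi^*(\mathbf y)\,\omega\big(Q(\mathbf y,1/\rho)\big)\,d\mathbf y\le CA\kappa\rho Y.$$

The part outside $Q(0,\Lambda)$ is at most $CE$ by (8). We obtain

$$X\le C_1(A\kappa+h)\rho Y+C_1E\le2c_1C_1Y+C_1E.$$

Now fix $c_1$ so that $2c_1C_1C_2\le1/2$. With (9), this gives

$$X+Y\le CE\le C\rho^{n(n+2)}e^{-10\rho^2}.\tag{13}$$

*Step 4: testing with band-limited functions.* Since $|\hat\Phi|,|\hat\Psi|\le X$, the Fourier transforms of $\chi(\nu-\lambda)$ and $\chi(\omega-\lambda)$ are at most $e^{4\rho^2}X$ on $\|\xi\|_2\le4\rho$. Let $\psi$ be a fixed Schwartz function with spectrum in $\|\xi\|_2\le2$. By Fourier inversion and (13), for $\tau\in\{\nu,\omega\}$,

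$$\Big|\int\psi(2\rho\mathbf x)\chi(\mathbf x)\,d(\tau-\lambda)\Big|\le C_\psi\,\rho^{n(n+2)}e^{-6\rho^2}.\tag{14}$$

Fix a real Schwartz function $\varphi$ with spectrum in $\|\xi\|_2\le1$ and $\varphi\ge1$ on $Q(0,1)$.

First take $\psi=\varphi^2$ and $\tau=\omega$. We have $\chi\le1$ everywhere and $\chi\ge(\cosh1)^{-n}$ on $Q(0,1/(2\rho))$. So (14) gives assertion 1 with $A_1=(\cosh1)^n(1+\int\varphi^2)$, once $\rho_0$ is large.

Next take $\psi(\mathbf x)=(r_0^2-\|\mathbf x\|_2^2)\varphi(\mathbf x)^2$, where the constant $r_0$ is chosen so that $\int\psi=1$. Since $|1-\chi(\mathbf x/(2\rho))|\le C\|\mathbf x\|_2/\rho$,

$$\int\psi(2\rho\mathbf x)\chi(\mathbf x)\,d\lambda\ge(2\rho)^{-n}(1-C/\rho).$$

For large $\rho_0$, (14) shows that the same integral against $\nu$ is positive. The integrand is nonpositive for $\|\mathbf x\|_2\ge r_0/(2\rho)$, which proves assertion 2.

Finally, $\sup|\Phi|\le C\rho^nY$ by the definition of $\Phi^*$. Since $\chi(0)=1$, assertion 3 follows from (10) and (13) for large $\rho_0$. □

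### 3.3 The Spacing of Support Vectors

The theorem is stated in the original units.

**Theorem 1** *Let $(\boldsymbol\alpha,b)$ be $\delta$-stationary on $Q=Q(\mathbf z,r)$ with $b\le0$, and assume (A1)–(A3). Then every $\mathbf x\in Q(\mathbf z,r/2)$ lies within distance $C\sigma/\rho_*$ of a support vector, and*

$$|f(\mathbf x)-1|\le(1-b)\,e^{-c\rho_*^2}.$$

*In particular, $Q$ contains at least $c\,(r\rho_*/\sigma)^n$ support vectors. The constants depend only on $n$.*

*Proof* Rescale as in Sect. 3.1. Put $\rho_k=2^k\rho_0$, $A^{(0)}=\rho_0^{n+1}$, and $A^{(k)}=A_1$ for $k\ge1$. Define

$$R_0=0.6R,\qquad R_{k+1}=R_k-C_3A^{(k)}\rho_k^3.$$

Let $\ell$ be the largest index with $\rho_\ell\le c_2\rho_*$. We choose $c_2$ small and then $C_0$ large, so that $\ell$ exists and the following hold.

- $h\rho_\ell\le c_2\le c_1$.
- $\delta'\le2e^{-\rho_*^2}\le e^{-10\rho_\ell^2}$.
- $R_0-R_{\ell+1}\le C+C\rho_\ell^3\le C+Cc_2^3R\le0.1R$.

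Since $\rho_0\ge\max\{2,A_0\}$, Lemma 1 shows that $\omega$ is $(A^{(0)},\rho_0)$-regular everywhere. Suppose that it is $(A^{(k)},\rho_k)$-regular on $Q_{R_k}$ for some $k\le\ell$. Then Lemma 3 applies at every point of $Q_{R_{k+1}}$, and its first assertion shows that $\omega$ is $(A_1,\rho_{k+1})$-regular there.

By induction, Lemma 3 applies with $\rho=\rho_\ell>c_2\rho_*/2$ at every point of $Q_{R_{\ell+1}}\supset Q_{R/2}$. Its second assertion gives the spacing, and its third, with (6), gives the bound on $f-1$. Balls of radius $C/\rho_*$ around the support vectors in $Q$ cover $Q_{R/2}$, so comparing volumes gives the count. □

## 4 Random Training Data

We now let the samples be independent and identically distributed. We assume that there are $p>0$ and cubes $Q_+,Q_-$ of side $2r$ such that

$$\Pr(\mathbf x\in B,\ y=\pm1)\ge p\,\lambda(B)\qquad\text{for all Borel sets }B\subset Q_\pm.\tag{15}$$

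A solution *respects the cubes* if $f>0$ at the samples in $Q_+$ and $f<0$ at the samples in $Q_-$. Condition (15) allows label noise inside the cubes and says nothing about the rest of the space. Constants may now depend on the distribution.

### 4.1 Exact Solutions

**Theorem 2** *Assume (15). There are $c_0,c>0$ with the following property. Let $\sigma=\sigma_m\to0$ and $\mu=\mu_m$ satisfy*

$$\mu\le c_0\sigma^n,\qquad\sigma^2\log(1/\mu)\to0,\qquad m\sigma^n/\log m\to\infty.$$

*For large $m$, with probability at least $1-m^{-2}$, each of the following has at least*

$$c\min\{\sigma^{-4n/3},\ m/\log m\}$$

*support vectors:*

1. *every stationary point of ramp-LPSVM that respects the cubes;*
2. *every solution of LP-SVM, provided that $\Pr(\mathbf x\in Q_\pm,\ y=\mp1)=0$;*
3. *every global minimizer of ramp-LPSVM, provided that the two classes have bounded supports at positive distance from each other.*

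*Proof* Define $h$ by $pm(h/3)^n=24\log m$, and consider a grid of side $h/3$. At most $m/(24\log m)$ of its cubes lie in each of $Q_+$ and $Q_-$. By Chernoff's bound, such a cube contains fewer than $12\log m$ samples of the corresponding label with probability at most $m^{-3}$.

So with probability at least $1-m^{-2}$, every open cube of side $h$ in $Q_\pm$ contains at least $pm(h/3)^n/2$ samples with label $\pm1$. We work on this event. It implies (A2) if $c_0\le p/(4\cdot3^n)$. Condition (A3) holds with $\delta=0$ for large $m$, because $\sigma/h\to\infty$.

By symmetry, assume $b\le0$ and use $Q_+$. In cases 1 and 2, (A1) holds, and Theorem 1 gives at least $c\min\{(r/\sigma)^{4n/3},(r/h)^n\}$ support vectors. This is the claimed bound.

For case 3 it suffices to prove (A1) on the concentric cube of half the side. Let $d$ be the distance between the two supports. The constants below do not depend on $c_0$.

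We first bound the optimal value. Cover the positive support by $C\sigma^{-n}$ cubes of side $\sigma$. In each cube that contains a positive sample, give one such sample the coefficient $3e^n$, and take the offset $-2$. The resulting decision function is at least $1$ at positive samples. At negative samples it is at most $-2+C\sigma^{-n}e^{-d^2/\sigma^2}\le-1$. Hence a global minimizer has $J\le C\mu\sigma^{-n}$. It follows that $\sum_j\alpha_j\le C\sigma^{-n}$, and that at most $Cc_0m$ samples have $y_if(\mathbf x_i)\le0$.

Next we bound $t=1-b$. The cube $Q_+$ contains at least $c\sigma^{-n}$ disjoint cubes of side $\sigma$, each with at least $cm\sigma^n$ positive samples. If $c_0$ is small, half of them contain a sample with $f>0$, that is, with $g>t-1$. Choose one such sample from each and sum $g$ over them. This gives $c\sigma^{-n}(t-1)\le C\sum_j\alpha_j$, so $t\le C$.

Almost surely $Q_+$ contains no negative samples, so Lemma 1 applies to it. In the units of Sect. 3.1, $F\ge-1$ and $F$ has a bounded Lipschitz constant. Suppose that $f(\mathbf x_i)\le0$ for a sample $\mathbf x_i\in Q_{R/2}$. By (6), $1-t-\varepsilon\le f\le1/2$ on a cube around $\mathbf x_i$ whose side is a constant at most $1$. This cube contains at least $cm\sigma^n$ samples.

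Increase $\alpha_i$ by $T=e^n(t+1)\le C$. The loss of each of these samples falls by at least $1/2$. No other positive sample has a larger loss, and the loss of each negative sample rises by at most $Te^{-d^2/\sigma^2}$. Thus $J$ changes by at most

$$\mu T-c\sigma^n+Te^{-d^2/\sigma^2},$$

which is negative for small $c_0$ and large $m$. This contradicts minimality and proves (A1). □

### 4.2 Comparison with Approximate Solutions

Most of these support vectors are not needed to represent the classifier. The following is the standard moment matching argument for Gaussian mixtures [7, 8].

**Proposition 3** *Let the samples lie in a cube of side $D$, and let $1\le k\le(D/\sigma)^2$ be an integer. For every feasible $(\boldsymbol\alpha,b)$ there is a feasible $(\boldsymbol\alpha',b)$ with at most $C(D/\sigma)^nk^{n/2}$ support vectors, whose decision function $f'$ satisfies*

$$\sum_j\alpha'_j=\sum_j\alpha_j,\qquad\sup_{\mathbf x}|f'(\mathbf x)-f(\mathbf x)|\le2e^{-k}\sum_j\alpha_j.$$

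*Proof* Partition the samples among at most $C(D/(\sigma\sqrt k))^n$ cubes with half-diagonal $\sigma\sqrt k/9$. For each cube and each label, Carathéodory's theorem gives nonnegative coefficients on at most $k^n$ of the samples with the same moments of degree less than $k$.

The $k$th derivative of $e^{-s^2}$ is bounded by $2^k\sqrt{k!}$, as its Fourier representation shows. So on each cube, $K(\mathbf x,\cdot)$ differs from its Taylor polynomial of degree $k-1$ at the center by at most $(2\sqrt k/9)^k/\sqrt{k!}\le e^{-k}$. Summing over the old and the new coefficients proves the bound. □

Take bounded data, with $\sigma$ and $\mu$ equal to negative powers of $m$, and let $k$ be a large multiple of $\log m$. Since $\sum_j\alpha_j\le1/\mu$, Proposition 3 reproduces any solution in Theorem 2, and its objective value, to within any fixed inverse power of $m$. It uses only $O(\sigma^{-n}(\log m)^{n/2})$ support vectors. At $\sigma=m^{-3/(4n)}$, this is $O(m^{3/4}(\log m)^{n/2})$, against at least $cm/\log m$ for the exact solution.

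A fixed point of CDA need not be stationary, and we do not claim the four-thirds bound for it. It does obey a lower bound of the order just found.

**Theorem 3** *Assume (15), and that $\mathbf x$ has a density. Let $\sigma=m^{-a}$ and $m^{-\theta}\le\mu\le c_0\sigma^n$, where $0<na<\theta<1$. For large $m$, with probability at least $1-m^{-2}$, every fixed point of CDA that has $J\le1$ and respects the cubes has at least $c\,\sigma^{-n}(\log m)^{n/2}$ support vectors. Here $c$ also depends on $\theta$.*

*Proof* Let $S$ index the support vectors, and put $N=|S|$. Almost surely, the functions $1$ and $K(\cdot,\mathbf x_j)$, $j\in S$, are linearly independent. Their evaluation determinant at $N+1$ further points is then a nonzero real analytic function. So almost surely, for every $S$, it is nonzero at any $N+1$ samples outside $S$.

Work on the event from the proof of Theorem 2. The function $f$ takes both signs, so it is not constant. It therefore takes each of the values $-1,0,1$ at no more than $N$ samples outside $S$. Hence $|Z|\le4N$.

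We may assume $b\le0$ and $N\le\sigma^{-n}(\log m)^n$. Put $R=(\log m)^2$, and place at least $c(\sigma R)^{-n}$ disjoint cubes of side $2\sigma R$ in $Q_+$. Their concentric doubles have bounded overlap. So for at least half of them, the double contains at most $C(\log m)^{3n}$ samples indexed by $Z$. By Proposition 2, the fixed point is $\delta$-stationary on each such cube, with

$$\delta\le\frac{C(\log m)^{3n}+me^{-R^2}}{m\mu}\le m^{-(1-\theta)/2}.$$

Conditions (A1)–(A3) hold there with $\rho_*\ge c\sqrt{\log m}$. By Theorem 1, each such cube contains at least $cR^n(\log m)^{n/2}$ support vectors. Summing over the cubes proves the claim. □

## 5 Conclusion

We proved that the optimality conditions of ramp-LPSVM force its decision function to be extremely flat inside a class whose sign is opposite to the offset. Such flatness requires support vectors much closer together than the kernel width. Under the assumptions of Theorem 2, their number is at least of order $\min\{\sigma^{-4n/3},m/\log m\}$. In this regime a more accurate solver cannot deliver the sparsity expected of the $l_1$ penalty, while a final compression step brings the count to within a logarithmic factor of $\sigma^{-n}$ for bounded data and polynomial parameters.

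Three limitations remain. We have no matching upper bound for $\sigma\gg m^{-3/(4n)}$, although the exponent agrees with the prediction of [1] for a related problem. For global minimizers under label noise, we assume rather than prove that they respect the cubes. Finally, the constants depend on the dimension, so the results are asymptotic and do not predict the particular counts reported in [18].
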